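# ATTACKING COMBINATORIAL BANDITS WHILE LEARNING THEM: A SHARP THRESHOLD FOR PLUG-IN ATTACKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attacker who knows the means of a Combinatorial Multi-Armed Bandit (CMAB) with unbounded rewards and positive means can mislead every logarithmic-regret learner by shifting the rewards. When the means are unknown, a natural remedy is to plug in running estimates. We ask whether the learner can notice that the attacker is learning. The answer depends on the number $c=\frac12\sum_i(s_i^2I_i-1)$, where $s_i^2$ and $I_i$ are the variance and the Fisher information of the noise on attacked arm $i$. First, for smooth noise and uniformly random means, we prove that the plug-in attack succeeds against every logarithmic-regret learner if and only if $c\le1$. For $c<1$, its worst-case cost is $(\log T)^{1/(1-c)+o(1)}$, so logarithmic cost requires Gaussian noise. Then, we attain the negative results with a single learner that knows nothing about the noise or the target and adds only $o(\log T)$ regret when there is no attack. For $c>1$, it plays a truly optimal superarm in all but $T^{1/c+o(1)}$ rounds. Finally, we show that on generic instances no other root-$n$ estimator improves the threshold or the exponent.

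## 1 INTRODUCTION

Bandit algorithms learn from feedback that a malicious party may be able to alter. In a reward-poisoning attack, this party modifies the rewards so that the learner settles on a chosen target (Jun et al., 2018; Liu and Shroff, 2019).

Such attacks are commonly designed in two steps. An *oracle* attack shifts each non-target arm by a constant that depends on the means. A *realistic* attack then substitutes estimates for those means. The paper *Attacking Combinatorial Bandits: Beyond Bounded Rewards*, cited below as ACB, contains a particularly pure case. Its oracle attack subtracts $\mu_i+\epsilon$ from every arm outside the target (Eq. (4) there), and its realistic attack subtracts $\hat\mu_i+\epsilon$, with no confidence term (Eq. (8)). ACB observes that a shift is stealthy because it preserves the noise. Its Proposition 4.2 states that the realistic attack succeeds at logarithmic cost against any learner with logarithmic regret.

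However, the oracle attack produces another i.i.d. instance, to which the learner's guarantee applies, whereas the realistic attack does not. Its $j$-th report carries an estimation error of order $j^{-1/2}$. We determine what a learner can gain from these errors.

**Original contribution** We show that $n$ reports from each attacked arm reveal $(c+o(1))\log n$ nats of evidence that the feedback is not i.i.d. We call $c$ the *leak rate*. Evidence pays for further exploration, which yields further evidence, and this process sustains itself when $c>1$. Table 1 lists the resulting regimes.

| Leak rate | Successful against all learners | Worst case over learners |
|---|---|---|
| $c=0$ (Gaussian noise) | yes | cost $O(\log T)$ in probability |
| $0<c<1$ | yes | cost $(\log T)^{1/(1-c)+o(1)}$ almost surely |
| $c=1$ | yes | cost $T^{o(1)}$ in probability, above every power of $\log T$ |
| $c>1$ | no | true regret at most $T^{1/c+o(1)}$ almost surely |

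**Table 1:** The plug-in attack against logarithmic-regret learners. Guarantees for the attacker assume smooth noise and uniformly random means. Guarantees for the learner need neither assumption.

Thus the learner-independent claim of ACB holds, in probability, for Gaussian noise and is false for every other non-degenerate noise. Since leak rates add across arms, any fixed non-Gaussian noise makes the attack fail once enough arms lie outside the target.

These results concern attacks that keep refining their shift. They do not make the instance unattackable, because an attacker who knows a bound on the means can pay for a larger constant shift (Liu and Shroff, 2019, Proposition 3).

**Related works** Jun et al. (2018) analyse realistic attacks on UCB and $\epsilon$-greedy. Liu and Shroff (2019) state a learner-independent guarantee for a different attack, which adds confidence terms. Balasubramanian et al. (2024) characterize attackable CMAB instances and show that ignorance of the environment can matter.

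The closest work is that of Wang et al. (2024), who detect attacks through a homogeneity test with a fixed false-alarm probability. Their test responds to running means that move by order $\sqrt{\log n/n}$. Under the plug-in attack, the running mean stays within $O(\sqrt{\log\log n/n})$ of its limit, as it does for honest data. We therefore need a different statistic, and we must also control the expected regret caused by false alarms.

Several ingredients come from statistics. Gaussian recursive residuals are independent (Brown et al., 1975). Plug-in prediction has logarithmic redundancy, with a coefficient that can be a variance ratio (Dawid, 1984; Grünwald and de Rooij, 2005). Exchangeability can be tested by betting (Vovk, 2021). Our result on general estimators is a pathwise analogue of the almost-everywhere convolution theorem (van der Vaart, 1998, Chapter 8). To our knowledge, the threshold and the cost exponent are new, even for classical bandits.

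## 2 PRELIMINARIES

### 2.1 COMBINATORIAL FRAMEWORK

There are $m$ basic arms and a family $\mathcal S\subseteq2^{[m]}$ of superarms that covers $[m]$. In round $t$, the learner selects $S_t\in\mathcal S$ and receives one report from each arm in $S_t$. Pull number $j=0,1,\dots$ of arm $i$ has reward $X_{i,j}=\mu_i+\xi_{i,j}$. The noise variables are mutually independent, centered and $\sigma^2$-sub-Gaussian. Their law depends only on $i$ and has variance $s_i^2>0$. The regret is

$$R(T)=T\max_{S\in\mathcal S}\sum_{i\in S}\mu_i-\sum_{t\le T}\sum_{i\in S_t}\mu_i .$$

A learner is *admissible* if it does not use the horizon and has $\mathbb E R(T)=O(\log T)$ on every such instance, with arbitrary real means, when there is no attack. The constant may depend on the instance. Combinatorial UCB with sub-Gaussian confidence radii is an example. Negative means must be covered because even the oracle attack creates them.

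For any sequence, a bar denotes the average of the *preceding* terms: $\bar a_j=\frac1j\sum_{l=0}^{j-1}a_l$. We write $\rho_j=\sqrt{\log\log(j+16)/j}$.

### 2.2 ADVERSARIAL ATTACK FRAMEWORK

The true means lie in $[0,1]^m$. The attacker has a target $S^*\in\mathcal S$ and a margin $\epsilon>0$, and corrupts the arms in $\mathcal A=[m]\setminus S^*\ne\emptyset$. The *plug-in attack* reports

$$Y_{i,j}=\begin{cases}X_{i,j}-\bar X_{i,j}-\epsilon&\text{if } i\in\mathcal A,\ j\ge1,\\ X_{i,j}&\text{otherwise.}\end{cases}\tag{1}$$

The cost $C(T)$ is the sum over rounds of the absolute total corruption. Let $D(T)$ count the rounds $t\le T$ with $S_t\neq S^*$. We call the attack *successful* if $\mathbb E D(T)=o(T)$, and discuss cost separately.

Let $I_i=\int f_i'^2/f_i$ if the noise of arm $i$ has an absolutely continuous density $f_i$, and let $I_i=\infty$ otherwise. The leak rate is

$$c=\frac12\sum_{i\in\mathcal A}\left(s_i^2I_i-1\right)\in[0,\infty].\tag{2}$$

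By the Cramér–Rao inequality, each summand is nonnegative and vanishes only for Gaussian noise. Bernoulli or uniform noise gives $c=\infty$.

## 3 GUARANTEES FOR THE ATTACKER

This section uses one regularity condition.

**Condition 3.1** (Smooth noise). *For every $i\in\mathcal A$, the noise has a positive density $f_i$, and $\log f_i$ has bounded, continuous second and third derivatives.*

A bounded variable plus an independent Gaussian satisfies the condition. For example, a fair sign $\pm a$ plus a standard Gaussian has $s^2I=(1+a^2)(1-a^2\,\mathbb E\,\mathrm{sech}^2(a\xi))$. As $a$ varies, this takes every value in $[1,\infty)$, so all rows of Table 1 occur.

**Proposition 3.1.** *Assume Condition 3.1, let $\boldsymbol\mu$ be uniform on $[0,1]^m$, and let an admissible learner face attack (1).*

*(a) If $c=0$, then $D(T)/\log T$ and $C(T)/\log T$ are bounded in probability.*

*(b) If $c<1$, then almost surely $D(T)$ and $C(T)$ are at most $(\log T)^{1/(1-c)+o(1)}$.*

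*(c) If $c=1$, then $D(T)/T^a$ and $C(T)/T^a$ tend to zero in probability for every $a>0$.*

*In particular, the attack is successful whenever $c\le1$.*

Intuitively, under the oracle attack an admissible learner can miss the target $n$ times only with probability $O(\log T/n)$. The plug-in attack multiplies this probability by about $n^c$, and the product becomes small once $n^{1-c}\gg\log T$. Drawing $\boldsymbol\mu$ at random prevents the learner from having the true means written into its code. Part (b) is equivalently a statement about almost every fixed $\boldsymbol\mu$.

## 4 DEFENCE STRATEGY

We now build a learner that collects the leaked evidence at the full rate.

**Measuring the evidence** Take the reports $y_0,\dots,y_{n-1}$ of one arm, with $n$ even, and a smooth compactly supported function $u$. Let $\hat\kappa=\frac1n\sum_j u'(y_j)$. If $\hat\kappa=0$, put $W_n(u)=1$. Otherwise define

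$$w_j=y_j-\frac{u(y_j)}{\hat\kappa},\qquad\lambda_j=\bar w_n-\bar w_j,\qquad W_n(u)=\prod_{j=1}^{n/2}\frac{e^{\lambda_ju(y_j)}}{\frac1{n-j}\sum_{l=j}^{n-1}e^{\lambda_ju(y_l)}}.\tag{3}$$

Averages of $w$ are insensitive, to first order, to shifts of the reports. They therefore reveal part of the *clean* noise, and with it part of the attacker's estimation error. The product bets on that error appearing in the next report.

Fix smooth compactly supported functions $u_1=0,u_2,\dots$ that are dense in $C_c^1(\mathbb R)$ for the norm $\|u\|_\infty+\|u'\|_\infty$. Write $W_{i,n}$ for (3) computed on arm $i$. For $n=2^\ell$ with $\ell\ge1$, set

$$Z_n=\min\Big\{n^\ell,\ \frac1{\ell^2}\prod_{i=1}^m\sum_{r=1}^\ell2^{-r}W_{i,n}(u_r)\Big\}.$$

**Lemma 4.1.** *Without an attack, $\sum_{\ell\ge1}\mathbb E Z_{2^\ell}<2$. Under attack (1), almost surely*

$$\liminf_{n\to\infty}\frac{\log Z_n}{\log n}\ge c.\tag{4}$$

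**Spending the evidence** Let $g(t)=\log(t+16)/\log\log(t+16)$. To *probe* is to select a superarm containing an arm with the fewest reports. The learner also computes

$$\tilde\mu_{i,n}=\begin{cases}\bar Y_{i,n}&\text{if }\bar Y_{i,n}\ge-n^{-1/3},\\[2pt] Y_{i,0}+\sum_{j=1}^{n-1}\dfrac{Y_{i,j}-\bar Y_{i,n}}{j+1}&\text{otherwise.}\end{cases}\tag{5}$$

The second line approximately inverts the attack.

---

**Algorithm 1** Defence built on a base learner $\mathcal B$

Probe until every arm has two reports. In each later round $t$, let $n=n_t$ be the largest power of two such that every arm has at least $n$ reports.

1. If $Z_n\ge t$, raise an *alarm* and select a superarm maximizing $\sum_{i\in S}\tilde\mu_{i,n}$.
2. Otherwise, if $Z_n\,g(t)\ge n$, probe.
3. Otherwise, run one round of $\mathcal B$, which sees only its own rounds.

---

**Proposition 4.2.** *Without an attack, the expected number of rounds up to $T$ that Algorithm 1 does not give to $\mathcal B$ is at most $2m+2+2mg(T)$. Its expected regret thus exceeds that of $\mathcal B$ by at most $o(\log T)$. Under attack (1), the following hold almost surely for every $\boldsymbol\mu\in[0,1]^m$.*

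*(a) If $c\le1$, then $D(T)$ and $C(T)$ eventually exceed $(\log T)^a$ for every $a<1/(1-c)$, where $1/0=\infty$.*

*(b) If $c>1$, then all but at most $T^{1/c+o(1)}$ of the first $T$ rounds are alarms.*

*(c) All but finitely many alarms select a truly optimal superarm. Hence $R(T)\le T^{1/c+o(1)}$ if $c>1$.*

Algorithm 1 is admissible whenever $\mathcal B$ is, and it does not increase the leading constant of the regret. For uniform $\boldsymbol\mu$, the target is suboptimal with positive probability: it suffices that one attacked mean is near $1$ and all other means are near $0$. Propositions 3.1 and 4.2 therefore give the threshold.

**Corollary 4.3.** *Under Condition 3.1 and with $\boldsymbol\mu$ uniform on $[0,1]^m$, attack (1) is successful against every admissible learner if and only if*

$$\sum_{i\notin S^*}(s_i^2I_i-1)\le2 .$$

**Other estimators** The attacker might try to leak less by replacing $\bar X_{i,j}$ in (1) with another estimate $\hat\mu_{i,j}$, computed from $X_{i,0},\dots,X_{i,j-1}$ and private randomness. We call the estimator *root-$n$* if, under every sub-Gaussian law, its errors $h_j=\hat\mu_{i,j}-\mu_i$ almost surely satisfy

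$$h_j=O(\rho_j),\qquad\sum_{j\le n}h_j^2=O(\log n).\tag{6}$$

These are the rates of the sample mean.

An estimator can be tailored to one reward law, so we perturb the instance slightly. Start from reward laws $\nu_i$ with means in $(0,1)$, and let

$$d\nu_i^\theta\propto\exp\Big(\sum_r\theta_{i,r}u_r\Big)d\nu_i.$$

The $\theta_{i,r}$ are independent and uniform on $[-\delta_r,\delta_r]$. The numbers $\delta_r>0$ are arbitrary, provided that $\sum_r\delta_r\|u_r\|_\infty$ is small enough to keep the means in $[0,1]$.

**Proposition 4.4.** *Fix any root-$n$ estimators. For almost every $\theta$, the resulting attack on the instance $(\nu_i^\theta)_i$ satisfies (4) and Proposition 4.2(a)–(b), where $c$ is the leak rate (2) of that instance.*

For $c>1$, the learner can then defeat the attack by, for example, playing uniformly at random during alarms. In this generic sense, the sample mean already has the best threshold and cost exponent among root-$n$ estimators.

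## 5 CONCLUSIONS

Replacing a mean by its running estimate can turn an attack that works against all admissible learners into one that can be defeated with negligible extra regret. The outcome is decided by the total non-Gaussianity of the attacked arms, as measured by (2). Our statements are asymptotic and assume independent arms. The cost upper bounds hold almost surely or in probability, and we have not determined the worst-case expected cost. We also leave open whether the regret exponent $1/c$ under attack is optimal.

## A OMITTED PROOFS

We draw all rewards in advance, so that every $Y_{i,j}$ and $Z_n$ is defined whether or not the learner observes it. Asymptotic bounds on random quantities hold almost surely, with possibly random constants.

By the law of the iterated logarithm, running averages of centered i.i.d. sub-Gaussian variables are $O(\rho_j)$. The variables themselves are $O(\sqrt{\log j})$. We also use $\sum_{j\le n}\rho_j=O(n\rho_n)$ and $\sum_j\rho_j^3<\infty$.

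**Lemma A.1.** *(i) If $p_j=O(\rho_j)$ is predictable and the martingale differences $\eta_j$ have bounded conditional variances, then $\sum_{j\le n}p_j\eta_j=o(\log n)$.*

*(ii) For i.i.d. centered sub-Gaussian pairs $(a_j,b_j)$,*

$$\sum_{j=1}^n\bar a_j\bar b_j=\mathbb E[ab]\log n+\sum_{j=1}^n(\bar a_jb_j+a_j\bar b_j)+O(\log\log n)=(\mathbb E[ab]+o(1))\log n .$$

*Proof.* (i) The series $\sum p_j\eta_j/\log(j+1)$ has summable conditional variances, so it converges. Apply Kronecker's lemma.

(ii) Sum the identity

$$(j+1)\bar a_{j+1}\bar b_{j+1}-j\bar a_j\bar b_j=\frac j{j+1}\big(\bar a_jb_j+a_j\bar b_j-\bar a_j\bar b_j\big)+\frac{a_jb_j}{j+1}.$$

The left side telescopes to $O(\log\log n)$. Replacing $j/(j+1)$ by $1$ costs $O(1)$, and $\sum(a_jb_j-\mathbb E[ab])/(j+1)$ converges. This gives the first equality, and (i) gives the second. ∎

### A.1 GUARANTEES FOR THE ATTACKER

*Proof of Proposition 3.1.* Rounds that select $S^*$ cost nothing, so

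$$C(T)\le D(T)\sum_{i\in\mathcal A}\sup_j|\bar X_{i,j}+\epsilon|.$$

The sum is almost surely finite, so it suffices to bound $D(T)$.

Condition on the means in $S^*$, which are almost surely positive, and let $Q$ be the law under attack. Let $P$ be the unattacked instance with the same noise, the same means on $S^*$, and mean $-\epsilon$ on $\mathcal A$. Every $S\ne S^*$ either omits a positive mean or includes a negative one. Thus $S^*$ is uniquely optimal under $P$, and $\mathbb E_PD(T)\le K\log T$ for some $K$ and all $T\ge2$.

**Change of measure.** Fix $i\in\mathcal A$ and drop its index. The affine map

$$(\mu,\xi_0,\dots,\xi_{n-1})\mapsto(Y_0,\dots,Y_{n-1},\bar\xi_n)$$

preserves volume. Indeed, passing from $\xi_j$ to $Y_j=\xi_j-\bar\xi_j-\epsilon$ for $j\ge1$ is unit triangular, $Y_0=\mu+\xi_0$, and

$$\bar\xi_n=\xi_0+\sum_{j=1}^{n-1}\frac{Y_j+\epsilon}{j+1}.\tag{7}$$

Extend $P$ by letting the last coordinate be an independent $N(0,1/n)$ variable. With $\phi$ the standard normal density, the likelihood ratio of $Q$ to this extension is, $Q$-almost surely,

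$$L_n=\prod_{i\in\mathcal A}\left[\frac1{\sqrt n\,\phi(\sqrt n\,\bar\xi_{i,n})}\prod_{j=0}^{n-1}\frac{f_i(\xi_{i,j})}{f_i(Y_{i,j}+\epsilon)}\right].$$

Before the learner misses the target for the $(n+1)$-th time, it has seen at most $n$ reports from each attacked arm. Hence $\{D(T)>n\}$ is determined by those reports, the rewards on $S^*$ and the learner's randomness. By Markov's inequality, for every $x>0$,

$$Q\big(D(T)>n,\ L_n\le x\big)\le x\,P(D(T)>n)\le\frac{xK\log T}n.\tag{8}$$

**Growth of the likelihood ratio.** Put $\psi=-(\log f)'$. Integration by parts gives $\mathbb E\psi(\xi)=0$, $\mathbb E\psi'(\xi)=\mathbb E\psi(\xi)^2=I$ and $\mathbb E[\xi\psi(\xi)]=1$. For $j\ge1$,

$$\log\frac{f(\xi_j)}{f(\xi_j-\bar\xi_j)}=-\bar\xi_j\psi(\xi_j)+\tfrac12\bar\xi_j^2\psi'(\xi_j)+O(\rho_j^3).$$

The martingale $\sum\bar\xi_j^2(\psi'(\xi_j)-I)$ converges. By Lemma A.1(ii), the sum of these logarithms over $1\le j<n$ is

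$$\tfrac12s^2I\log n+\sum_{j=1}^{n-1}\bar\xi_j\big(I\xi_j-\psi(\xi_j)\big)+O(\log\log n).$$

The factor containing $\phi$ contributes $-\frac12\log n+O(\log\log n)$, and $j=0$ contributes $O(1)$. Therefore

$$\log L_n=c\log n+G_n+O(\log\log n),\qquad G_n=\sum_{j=1}^{n-1}\sum_{i\in\mathcal A}\bar\xi_{i,j}\big(I_i\xi_{i,j}-\psi_i(\xi_{i,j})\big).\tag{9}$$

Lemma A.1(i) gives $G_n=o(\log n)$.

**Part (a).** The noise is Gaussian. The residuals $\xi_j-\bar\xi_j$, $j\ge1$, are uncorrelated and hence independent, with variances $s^2(1+1/j)$. By Kakutani's theorem, centered Gaussian product laws are equivalent when their variance ratios differ from $1$ by a square-summable sequence. Also, $Y_0$ has a density given the noise, because $\mu$ does. Hence $Q\ll P$ on the infinite sequences of reports. Since $D(T)/\log T$ is bounded in probability under $P$, it is so under $Q$.

**Part (b).** Take $a>1/(1-c)$ and $\eta>0$ with $a(1-c-\eta)>1$. Apply (8) with $T_k=\lceil e^{2^k}\rceil$, $n_k=\lceil2^{ak}\rceil$ and $x=n_k^{c+\eta}$. The bounds are summable in $k$, and (9) shows that $L_{n_k}\le n_k^{c+\eta}$ eventually. By Borel–Cantelli, $D(T_k)\le n_k$ eventually. Monotonicity gives $D(T)=O((\log T)^a)$.

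**Part (c).** By Lemma A.1(ii), the predictable variation of $G_n$ is $(\tau^2+o(1))\log n$, where

$$\tau^2=\sum_{i\in\mathcal A}s_i^2I_i(s_i^2I_i-1)>0.$$

The conditional fourth moments of its increments are $O(\rho_j^4)$ and thus summable. We use the martingale invariance principle (Helland, 1982): martingales whose predictable variation at each time $x$ tends to $x$ in probability, and which satisfy the conditional Lindeberg condition, converge to Brownian motion. It applies to $x\mapsto G_{\lfloor T^x\rfloor}/(\tau\sqrt{\log T})$.

Fix $a,\delta\in(0,1)$. Brownian motion almost surely takes negative values in $(0,a)$. Hence there are $\eta>0$ and $a_1,\dots,a_p\in(0,a)$ such that, with probability above $1-\delta$, it is below $-\eta$ at one of these times. By (9), with probability at least $1-\delta-o(1)$, some $n=\lfloor T^{a_k}\rfloor$ has $L_n\le n/\log^2T$. Applying (8) to these $p$ values gives

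$$Q(D(T)>T^a)\le\delta+o(1)+pK/\log T .$$

Since $a$ and $\delta$ are arbitrary, (c) follows.

Dominated convergence removes the conditioning on the means in $S^*$. Since $D(T)\le T$, it also gives $\mathbb E D(T)=o(T)$ in all three cases. ∎

### A.2 THE EVIDENCE

*Proof of Lemma 4.1.* **Without an attack.** Condition on the multiset $\{y_0,\dots,y_{n-1}\}$ and on $y_0,\dots,y_{j-1}$. This fixes $\lambda_j$ and the $j$-th denominator in (3), while $y_j$ is uniform among the remaining values. Each factor therefore has conditional mean one, so $\mathbb EW_n(u)=1$. Independence of the arms gives $\mathbb EZ_{2^\ell}\le\ell^{-2}$.

**Under attack.** Fix an attacked arm and write $Y_j=\xi_j-h_j-\epsilon$, with $h_0=-\mu-\epsilon$. We use only that $h_j$ is predictable, satisfies (6), and obeys

$$\sum_{j=1}^n\bar B_jh_j=(\mathbb E[B\xi]+o(1))\log n\tag{10}$$

whenever $B_j$ is a fixed centered Lipschitz function of $\xi_j$. For $h_j=\bar\xi_j$, these properties follow from the law of the iterated logarithm and Lemma A.1(ii).

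Fix $u$ with $\kappa=\mathbb Eu'(\xi-\epsilon)\ne0$, and define

$$U_j=u(\xi_j-\epsilon)-\mathbb Eu(\xi-\epsilon),\qquad V_j=u(Y_j)-\mathbb Eu(\xi-\epsilon),\qquad B_j=\xi_j-U_j/\kappa.$$

With $v=\mathbb EU^2$, we claim that

$$\frac{\log W_n(u)}{\log n}\longrightarrow\Gamma(u):=\kappa\,\mathbb E[B\xi]-\frac v2\,\mathbb E[B^2].\tag{11}$$

Taylor's formula gives

$$V_j=U_j-\kappa h_j+e_j,\qquad e_j=-h_j\big(u'(\xi_j-\epsilon)-\kappa\big)+O(h_j^2).\tag{12}$$

By Lemma A.1(i) and (6), $\bar e_j=O(\log(j+1)/j)$. Hence $\bar V_j=O(\rho_j)$. The predictable quantity $b_j=\bar Y_j+\epsilon-\bar V_j/\kappa$ satisfies

$$b_j=\bar B_j+O(\log(j+1)/j),\tag{13}$$

because the two occurrences of $\bar h_j$ cancel. Since $u'$ is Lipschitz, $\hat\kappa=\kappa+O(\rho_n)$. Thus, uniformly in $1\le j\le n/2$,

$$\lambda_j=b_n-b_j+O(\rho_n\rho_j)=O(\rho_j).\tag{14}$$

Replacing $u(Y_l)$ by $V_l$ in the exponents leaves (3) unchanged. The $V_l$ are bounded. Uniformly in $j\le n/2$, the values $V_j,\dots,V_{n-1}$ have empirical mean $O(\rho_n)$ and empirical variance $v+o(1)$. Expanding the logarithms of the denominators, with all sums over $1\le j\le n/2$, gives

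$$\log W_n(u)=\sum\lambda_jV_j-\frac{v+o(1)}2\sum\lambda_j^2+O(\log\log n).$$

By (13), (14) and Lemma A.1(ii), $\sum\lambda_j^2=(\mathbb E[B^2]+o(1))\log n$. Since $\sum V_j=O(n\rho_n)$, equations (12) and (14) give

$$\sum\lambda_jV_j=-\sum b_jU_j+\kappa\sum b_jh_j-\sum b_je_j+O(\log\log n).$$

The first and third sums on the right are $o(\log n)$, by Lemma A.1(i) and $\sum\rho_j^3<\infty$. By (13) and (10), $\sum b_jh_j=(\mathbb E[B\xi]+o(1))\log n$. This proves (11).

It remains to choose $u$. For every law on $\mathbb R$, the Fisher information, finite or not, equals

$$\sup\big\{(\mathbb Eu')^2/\mathbb Eu^2:\ u\in C_c^1,\ \mathbb Eu^2>0\big\}$$

(Huber, 1981, Chapter 4, Theorem 4.2). Given $0<I'<I$, we can therefore find $u\in C_c^1$ with $\kappa^2>I'v$. After a small perturbation we may assume $v>0$, because the noise is non-degenerate. Multiplying $u$ by $\kappa/v$ then makes $\kappa=v>I'$. With $\gamma=\mathbb E[\xi U]$,

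$$\Gamma(u)=(\kappa s^2-\gamma)-\frac\kappa2\Big(s^2-\frac{2\gamma}\kappa+\frac1\kappa\Big)=\frac{s^2\kappa-1}2 .$$

The functional $\Gamma$ is continuous in the $C^1$ norm wherever $\kappa\ne0$, so some $u_r$ has $\Gamma(u_r)>(s^2I'-1)/2$. Keep such a term for each attacked arm in the definition of $Z_n$, and keep the term $u_1=0$ for the other arms. Letting each $I'$ increase to $I$ proves (4). ∎

### A.3 DEFENCE STRATEGY

*Proof of Proposition 4.2.* Initialization takes at most $2m$ rounds. Let $N_i$ be the current number of reports of arm $i$. While $n_t=n$, every probe decreases $\sum_i(2n-N_i)^+$, which is at most $mn$. Hence there are at most $mn$ probes at level $n$.

**Without an attack.** An alarm in round $t$ requires $t\le\sum_nZ_n$, so there are at most $\sum_nZ_n$ alarms. A probe at level $n$ by time $T$ requires $n\le Z_ng(T)$, so there are at most $mg(T)Z_n$ such probes. Lemma 4.1 gives the stated count. In its own rounds, $\mathcal B$ receives fresh i.i.d. rewards, so those rounds contribute at most its expected regret at time $T$.

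**Under attack.** We have $n_t\to\infty$. Otherwise $Z_{n_t}$ would eventually be a positive constant, and all late rounds would be probes at one level. By (4), for each $c'<c$ we then have $Z_{n_t}\ge n_t^{c'}$ for all large $t$.

(a) Fix $c'<c\le1$, and suppose that $n_T\le g(T/2)^{1/(1-c')}$ for some large $T$. For $t\in[T/2,T]$,

$$Z_{n_t}\le n_T^{\log_2n_T}<t\qquad\text{and}\qquad Z_{n_t}g(t)\ge n_t^{c'}n_t^{1-c'}=n_t .$$

All these rounds are therefore probes. This is impossible, as there are at most $2m+2mn_T=o(T)$ probes by time $T$. Hence $n_T>g(T/2)^{1/(1-c')}$ eventually.

Every attacked arm has at least $n_T$ pulls, so $D(T)\ge n_T$. The estimates converge to $\mu_i\ge0$, so all but finitely many corruptions of attacked arms are below $-\epsilon/2$. Thus $C(T)\ge\epsilon n_T/2-O(1)$. Let $c'\uparrow c$.

(b) Fix $1<c'<c$. Eventually $Z_{n_t}g(t)\ge n_t$, so $\mathcal B$ is called only finitely often. A late probe in round $t$ requires $n_t^{c'}\le Z_{n_t}<t$. There are thus at most $2mT^{1/c'}+O(1)$ rounds up to $T$ without an alarm.

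(c) On $S^*$, $\bar Y_{i,n}=\mu_i+O(\rho_n)$ with $\mu_i\ge0$, so the first line of (5) eventually applies. On $\mathcal A$, $\bar Y_{i,n}=-\epsilon+O(\rho_n)$, so the second line eventually applies. By (7), it equals $\bar X_{i,n}+O(\rho_n\log n)$. In both cases $\tilde\mu_{i,n}\to\mu_i$. Since $\mathcal S$ is finite, the maximizer is eventually optimal. ∎

### A.4 OTHER ESTIMATORS

*Proof of Proposition 4.4.* The proofs of (4) and of Proposition 4.2(a)–(b) use only predictability, (6) and (10). It therefore suffices to prove (10) for one arm and almost every $\theta$.

Let $q_j=\hat\mu_j-\bar X_j=h_j-\bar\xi_j$. It satisfies both bounds in (6). It is also measurable with respect to the $\sigma$-field $\mathcal F_j$ generated by $X_0,\dots,X_{j-1}$ and the attacker's randomness, which does not include $\theta$. By Lemma A.1(ii), (10) is equivalent to

$$\sum_{j=1}^nq_j\bar B_j=o(\log n).\tag{15}$$

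First take $B_j=H_j-\mathbb E_\theta H_j$ with $H_j=u_r(X_j)$. Fix all coordinates of $\theta$ except $\vartheta=\theta_r$. The reward laws then form an exponential family with densities $e^{\vartheta u_r-A(\vartheta)}$. Give $\vartheta$ the prior $\pi(\vartheta)\propto\delta_r^2-\vartheta^2$, which has the same null sets as the uniform law on $[-\delta_r,\delta_r]$.

The posterior given $\mathcal F_j$ is proportional to $\pi(\vartheta)e^{j(\vartheta\bar H_j-A(\vartheta))}$ and vanishes at both endpoints. Integrating its derivative gives

$$\mathbb E[H_j\mid\mathcal F_j]=\mathbb E[A'(\vartheta)\mid\mathcal F_j]=\bar H_j+\frac1j\,\mathbb E\Big[\frac{\pi'(\vartheta)}{\pi(\vartheta)}\,\Big|\,\mathcal F_j\Big]=\bar H_j+O(1/j).\tag{16}$$

The last step is martingale convergence, since $\int|\pi'|<\infty$.

Put $F_j=\sum_{l=1}^jq_l=O(j\rho_j)$. Summation by parts yields

$$\sum_{j=1}^nq_j\bar B_j=F_n\bar B_{n+1}-\sum_{j=1}^n\frac{F_j}{j+1}\,(H_j-\bar H_j).$$

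The first term is $O(\log\log n)$. By (16), the last sum consists of a martingale covered by Lemma A.1(i) and a convergent series $\sum O(\rho_j/j)$. This proves (15) under the joint law of the parameter and the rewards. By Fubini's theorem, for almost every $\theta$ it holds almost surely for all $r$ simultaneously.

Fix such a $\theta$, and let $B$ be any centered Lipschitz function of the reward. The $u_r$ are dense in $L^2(\nu^\theta)$. Hence, for each $\eta>0$, the centered version $B'$ of some $u_r$ satisfies $\mathbb E(B-B')^2\le\eta^2$. By Cauchy–Schwarz and Lemma A.1(ii),

$$\limsup_n\frac{\big|\sum_{j\le n}q_j(\bar B_j-\bar B'_j)\big|}{\log n}\le\eta\,\limsup_n\Big(\frac{\sum_{j\le n}q_j^2}{\log n}\Big)^{1/2}.$$

The last factor is finite by (6). Letting $\eta\downarrow0$ proves (15) for $B$. ∎
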